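# BASIC PRINCIPLES OF VARIATIONAL ANALYSIS WITH SHARP RANKS IN SPACES WITH A LIPSCHITZ DIFFERENTIABLE BUMP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borwein, Mordukhovich and Shao proved a smooth variational principle, an extremal principle and a fuzzy sum rule, with sharp bounds on the ranks (Lipschitz moduli) of the supporting functions, in Banach spaces whose norm is differentiable with respect to a bornology $\beta$. We obtain the same bounds for every equivalent norm on any Banach space with a Lipschitz $\beta$-differentiable bump function. In fact we prove stronger, global forms of the three principles, and each global form, considered in a single space, is equivalent to the existence of such a bump. In these spaces we also show that every viscosity $\beta$-subgradient of a function with local Lipschitz modulus $l$ has rank $\lambda$ for all $\lambda>l$. This had been expected to fail for bornologies weaker than the Fréchet one. The proofs rest on approximating support functions by $\beta$-smooth functions with almost the same slopes.

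*2020 Mathematics Subject Classification.* Primary 49J52; Secondary 46B20, 46G05.

*Key words and phrases.* Smooth variational principle, extremal principle, fuzzy sum rule, viscosity subdifferential, controlled rank, bump function, smooth approximation.

## 1. INTRODUCTION

This paper concerns the constants in three basic principles of variational analysis. By Ekeland's principle [8], an $\varepsilon$-minimizer of a lower semicontinuous (l.s.c.) function lies within distance $\gamma$ of an exact minimizer of a perturbed function, the perturbation having Lipschitz modulus $\varepsilon/\gamma$. Borwein and Preiss [4] showed that the perturbation can be smooth if the norm is smooth. Deville, Godefroy and Zizler [6] replaced the smooth norm by a Lipschitz differentiable bump function, a strictly weaker hypothesis by an example of Haydon [15]. Localizing the minimizer with a rescaled bump, however, gives the modulus $C\varepsilon/\gamma$, where $C$ depends on the bump.

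The other two principles are the extremal principle of Kruger and Mordukhovich [18] and the fuzzy sum rule, for whose viscosity version see [5]. Equivalences among rules of this kind were established by Mordukhovich and Shao [20], Zhu [22], Ioffe [16] and Lassonde [19]. Borwein, Mordukhovich and Shao [3, Theorem 3.1] added the smooth variational principle to this circle by means of the normals and subgradients of *controlled rank* of Borwein and Ioffe [2]. Their theorem has sharp ranks, but it assumes a $\beta$-differentiable norm and measures the ranks in that norm. Its implications also pass through the spaces $X\times X$ and $X\times\mathbb R$.

Our aim is to show that the smooth norm is unnecessary and that dropping it costs nothing in the constants. Suppose only that $X$ has a Lipschitz $\beta$-differentiable bump. We prove that the three principles of [3] then hold with unchanged ranks for every equivalent norm. They hold even in a global form, in which the supporting functions and their Lipschitz estimates extend to all of $X$. Conversely, each global principle implies the existence of such a bump, so the global principles are equivalent in each individual Banach space (Theorem 3.1). The converse is the easy direction and follows an idea of Fabian, Hájek and Vanderwerff [9].

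For the Fréchet bornology, local ranks are easy to control. The derivative of a supporting function is then norm continuous, so an estimate at one point suffices; see [3, Proposition 3.5] and compare [10]. In that case our contribution is the global estimate. For weaker bornologies this argument is unavailable, and [3, Remark 3.8] suggests that Proposition 3.5 of that paper does not extend to them. We show that it extends to every bornology, provided that $X$ has a bump as above (Theorem 2.7).

Both results come from Theorem 2.5. It says, in particular, that one Lipschitz $\beta$-differentiable bump suffices to approximate any equivalent norm uniformly by $\beta$-smooth functions of modulus $1+\varepsilon$ in that norm. Such approximations are known under additional hypotheses, for example for the Gâteaux bornology in separable spaces [17], or by infimal convolution when $X^*$ has an equivalent dual locally uniformly rotund norm (see [1]). For Lipschitz approximation with a constant depending on the space, see [13]. We know of no earlier sharp estimate for a general bornology under the bump hypothesis alone.

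Section 2 contains the approximation theorem and its consequences for ranks. Section 3 gives the main theorem, and Section 4 gives two applications.

Throughout, $X\ne\{0\}$ is a real Banach space with an arbitrary norm. We write $B$ and $B^*$ for the closed unit balls of $X$ and $X^*$, $B_r(x)$ for a closed ball, and $t^+=\max\{t,0\}$. The indicator function $\iota_\Omega$ equals $0$ on $\Omega$ and $\infty$ elsewhere. A minimum is *strong* if every minimizing sequence converges to the minimizer. A *bump* is a real function with nonempty bounded support.

## 2. SUPPORTING FUNCTIONS OF CONTROLLED RANK

Fix a *bornology* $\beta$, that is, an upward directed family of nonempty bounded symmetric sets which covers $X$ and is stable under positive dilations. For $V\in\beta$ put
$$R_V=\sup_{h\in V}\|h\|,\qquad |x^*|_V=\sup_{h\in V}|\langle x^*,h\rangle|,$$
and let $\operatorname{diam}_V$ denote diameter in the seminorm $|\cdot|_V$.

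A function $f$ is *$\beta$-differentiable* at $x$, with derivative $\nabla f(x)\in X^*$, if $t^{-1}(f(x+th)-f(x))\to\langle\nabla f(x),h\rangle$ as $t\to0$, uniformly on each $V\in\beta$. It is *$\beta$-smooth* on an open set if it is $\beta$-differentiable there and $\nabla f$ is continuous for every seminorm $|\cdot|_V$. Among Lipschitz functions, both properties are preserved by taking $C^1$ functions of finitely many members, and by convergent series with summable Lipschitz moduli.

**2.1. Definition.** Let the extended-real-valued function $\varphi$ be finite at $x$, and let $\lambda>0$.

(i) As in [3], the *$\beta$-subdifferential of rank $\lambda$*, denoted by $\partial^\lambda_\beta\varphi(x)$, consists of the derivatives $\nabla g(x)$, where $g$ is $\beta$-smooth and Lipschitz with modulus $\lambda$ near $x$, and $\varphi-g$ has a local minimum at $x$. The *viscosity subdifferential* is $\partial_\beta\varphi(x)=\bigcup_{\lambda>0}\partial^\lambda_\beta\varphi(x)$.

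(ii) The *global* subdifferential $\tilde\partial^\lambda_\beta\varphi(x)\subset\partial^\lambda_\beta\varphi(x)$ is defined in the same way, except that $g$ must be $\beta$-smooth and Lipschitz with modulus $\lambda$ on all of $X$, and the minimum must be global.

(iii) For $x\in\Omega$, the corresponding sets of *normals* are $N^\lambda_\beta(x;\Omega)=\partial^\lambda_\beta\iota_\Omega(x)$ and $\tilde N^\lambda_\beta(x;\Omega)=\tilde\partial^\lambda_\beta\iota_\Omega(x)$.

Our hypothesis, which is invariant under renorming, is

$(\mathrm B_\beta)$ *$X$ admits a Lipschitz bump that is $\beta$-differentiable at every point.*

No continuity of the derivative is assumed. By translating, dilating and composing with a real $C^1$ function, we get from it a Lipschitz $\beta$-differentiable function
$$b:X\to[0,1],\qquad b(0)=0,\qquad b(x)=1\ \text{ for }\|x\|\ge1. \tag{2.1}$$

For a nonempty weak* compact set $K\subset X^*$, let $p_K(x)=\max_{x^*\in K}\langle x^*,x\rangle$. We say that $f:X\to\mathbb R$ has *slopes in $K$* if
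$$f(y)-f(z)\le p_K(y-z)\qquad(y,z\in X).$$
By subdividing segments, it is enough to check this near each point. For $K=\lambda B^*$ it means that $f$ is Lipschitz with modulus $\lambda$. If $K$ is convex and $f$ is $\beta$-differentiable, it means that $\nabla f(X)\subset K$. Note that $p_{K+\varepsilon B^*}=p_K+\varepsilon\|\cdot\|$.

The approximation theorem needs three lemmas. The first measures the failure of smoothness. For a Lipschitz function $f:X\to\mathbb R$ put $\Delta f(y,t,h)=t^{-1}(f(y+th)-f(y))$ and
$$\omega_V(f,x)=\inf_{r>0}\ \sup\big\{|\Delta f(y,t,h)-\Delta f(z,s,h)|:\ y,z\in B_r(x),\ s,t\in(0,r),\ h\in V\big\}.$$

**2.2. Lemma.** *Let $f,f_1,\dots,f_k$ be Lipschitz on $X$.*

(a) *If $\omega_V(f,x)=0$ for all $x\in X$ and $V\in\beta$, then $f$ is $\beta$-smooth on $X$.*

(b) *If $f$ has slopes in $K$, then $\omega_V(f,x)\le\operatorname{diam}_VK$.*

(c) *If $f=\Psi(f_1,\dots,f_k)$ near $x$, with $\Psi\in C^1(\mathbb R^k)$, then*
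$$\omega_V(f,x)\le\sum_j|\partial_j\Psi(f_1(x),\dots,f_k(x))|\,\omega_V(f_j,x).$$

**Proof.** (a) As $y\to x$ and $t\downarrow0$, the quotients $\Delta f(y,t,h)$ converge to a limit $L_x(h)$, uniformly on each $V$. The limit is positively homogeneous and bounded on $B$. It is additive because
$$\Delta f(x,t,h+h')=\Delta f(x+th',t,h)+\Delta f(x,t,h').$$
Thus $L_x=\nabla f(x)$. Letting first $t\downarrow0$ and then $y\to x$ gives $|L_y-L_x|_V\to0$.

(b) All the quotients in the direction $h$ lie between $\min_K\langle\cdot,h\rangle$ and $\max_K\langle\cdot,h\rangle$.

(c) Since $\Psi$ is $C^1$, the $f_j$ are Lipschitz and $V$ is bounded, we have
$$\Delta f(y,t,h)=\sum_j\partial_j\Psi(f_1(x),\dots,f_k(x))\,\Delta f_j(y,t,h)+o(1)$$
uniformly in $h\in V$, as $y\to x$ and $t\downarrow0$. $\square$

Next we smooth a maximum by an implicit equation, a familiar device in renorming theory; compare [7, 14]. Given a finite nonempty set $J$ and numbers $\rho_i>0$, define $\Phi_J:\mathbb R^J\to\mathbb R$ by
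$$\sum_{i\in J}\rho_i^{-2}\big((a_i-\Phi_J(a))^+\big)^2=1 .$$
By the implicit function theorem, $\Phi_J$ is $C^1$. Its partial derivatives are nonnegative and have sum $1$, and $\partial_i\Phi_J(a)=0$ when $a_i\le\Phi_J(a)$.

**2.3. Lemma.** *Let $p$ and $G_i$, $i\in I$, be continuous on an open set $U\subset X$, and let $\rho_i>0$. Assume that for every $x\in U$:*

(M1) *$G_j(x)>p(x)+\rho_j$ for some $j\in I$;*

(M2) *for every $c>0$ there is a neighborhood of $x$ on which all but finitely many of the functions $G_i$ are at most $p+c$.*

*Then for each $x\in U$ the equation $\sum_{i\in I}\rho_i^{-2}((G_i(x)-t)^+)^2=1$ has a unique real solution $t=M(x)$, and*
$$p(x)<\sup_i\,(G_i(x)-\rho_i)\le M(x)\le\sup_iG_i(x). \tag{2.2}$$
*Near each point of $U$ one has $M=\Phi_J((G_i)_{i\in J})$ for some finite $J\subset I$. If a second such family, with the same $\rho_i$, satisfies $|G_i'-G_i|\le D$ for all $i$, then $|M'-M|\le D$.*

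**Proof.** Denote the sum by $\Sigma(t)$. By (M2) it reduces to a finite sum on each half-line $t>p(x)+c$. Hence on $(p(x),\infty)$ it is continuous, strictly decreasing while positive, and eventually zero. With $j$ from (M1), we have $\Sigma(t)>1$ for $t<G_j(x)-\rho_j$. This proves existence and uniqueness. At the solution every term is at most $1$ and some term is positive, which gives (2.2).

Choose $c>0$ such that $G_j-\rho_j>p+c$ near $x$. Then $M>p+c$ near $x$, and (M2) provides the set $J$. Finally, the sum for the second family is at most $1$ at $t=M(x)+D$. So $M'\le M+D$, and the argument is symmetric. $\square$

The third lemma adapts to bornologies the slicing argument of Preiss, Phelps and Namioka [21], which Fosgerau [12] carried out for Gâteaux differentiable bumps. Assume $(\mathrm B_\beta)$ and fix $b$ as in (2.1). Let $\mathcal K$ be the family of nonempty weak* compact subsets of $B^*$. For $K\in\mathcal K$ and a finite, possibly empty, sequence $s=(x_1,\dots,x_{k-1})$ in $2B$, put
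$$\psi_s(x)=3b(x)+\sum_{j<k}4^{-j}b\big(2^j(x-x_j)\big),\qquad c(s,K)=\sup_{x\in2B}\big(p_K(x)-\psi_s(x)\big).$$
For each pair $(s,K)$ choose, once and for all, a point $x_k\in2B$ for which the set
$$O(s,K)=\{x^*\in K:\ \langle x^*,x_k\rangle-\psi_s(x_k)>c(s,K)-\tfrac12 4^{-k}\}$$
is nonempty. This set is relatively weak* open in $K$. Denote its weak* closure by $S(s,K)$, and write $s[K]=(x_1,\dots,x_k)$.

**2.4. Lemma.** *Assume $(\mathrm B_\beta)$. Let $(s_k,K_k)$ be a sequence of such pairs with $s_{k+1}=s_k[K_k]$ and $K_{k+1}\subset S(s_k,K_k)$. Then $\operatorname{diam}_VK_k\to0$ for every $V\in\beta$.*

**Proof.** Shift the indices so that $s_k=(x_1,\dots,x_{k-1})$ for $k\ge k_0$. Put $\psi_k=\psi_{s_k}$ and $\delta_k=\frac124^{-k}$. We have $c(s_k,K_k)\ge-\psi_k(0)\ge-1/3$, whereas $p_{K_k}(x)-\psi_k(x)\le-1$ for $1\le\|x\|\le2$. Hence $\|x_k\|<1$ for $k\ge k_0$. By the definition of the slices,
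$$\langle x^*,x-x_k\rangle\le\psi_k(x)-\psi_k(x_k)+\delta_k\qquad(x^*\in K_{k+1},\ x\in2B). \tag{2.3}$$

Take $x^*\in K_{k+2}$. Add (2.3) for the index $k$ with $x=x_{k+1}$ to (2.3) for the index $k+1$ with $x=x_k$. The result is
$$4^{-k}b\big(2^k(x_{k+1}-x_k)\big)\le\delta_k+\delta_{k+1}<4^{-k}.$$
Thus $\|x_{k+1}-x_k\|<2^{-k}$, and $x_k$ converges to some $x_\infty\in B$.

The functions $\psi_k$ increase uniformly to a function $\psi$. The moduli of the summands are summable, so $\psi$ is Lipschitz and $\beta$-differentiable. From (2.3) we get
$$\langle x^*,x-x_\infty\rangle\le\psi(x)-\psi(x_\infty)+e_k\qquad(x^*\in K_{k+1},\ x\in2B),$$
where $e_k=\psi(x_\infty)-\psi_k(x_k)+\delta_k+\|x_k-x_\infty\|\to0$.

Given $V\in\beta$ and $\zeta>0$, fix $t>0$ such that $tV\subset B$ and $\Delta\psi(x_\infty,t,h)\le\langle\nabla\psi(x_\infty),h\rangle+\zeta$ for $h\in V$. Taking $x=x_\infty+th$ and using the symmetry of $V$, we obtain
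$$|x^*-\nabla\psi(x_\infty)|_V\le\zeta+e_k/t\qquad(x^*\in K_{k+1}).$$
This proves the lemma. $\square$

**2.5. Theorem.** *Assume $(\mathrm B_\beta)$. For every nonempty weak\* compact set $K\subset X^*$ and every $\varepsilon>0$ there is a $\beta$-smooth function $F:X\to\mathbb R$, with slopes in $K+\varepsilon B^*$, such that $p_K\le F\le p_K+\varepsilon$ on $X$.*

The idea is to exhaust $K$ by slices and to give each slice a small bonus where its support function exceeds that of the remaining set. The bonus makes the maximum over the slices locally finite. This use of gaps is in the spirit of Deville's lemma [7, Chapter VII] and of Haydon's constructions [14, 15]. The support functions of the slices and of the remaining sets must be smoothed in turn, and we do this for all of them at once by a fixed point argument.

**Proof.** By scaling, it suffices to treat subsets of $B^*$. Consider all quadruples $\sigma=(s,K,\eta,\rho)$, where $s$ is a finite sequence in $2B$, $K\in\mathcal K$, $0<\eta\le1/8$ and $\rho>0$. Let $\mathcal F$ be the set of families $(F_\sigma)$ of real functions on $X$ such that, for every $\sigma$,
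$$p_K\le F_\sigma\le p_K+\rho\quad\text{and}\quad F_\sigma\text{ has slopes in }K+8\eta B^*. \tag{2.4}$$
All these functions have modulus $2$. The set $\mathcal F$ is nonempty, since one may take $F_\sigma=p_K$. It is complete in the metric
$$d\big((F_\sigma),(F'_\sigma)\big)=\sup_\sigma\ \rho^{-1}\sup_X|F_\sigma-F'_\sigma|.$$
We construct a contraction $T:\mathcal F\to\mathcal F$ whose fixed point consists of $\beta$-smooth functions. By (2.4), this will prove the theorem.

*Step 1: exhaustion.* Fix $\sigma=(s,K,\eta,\rho)$. Put $K_0=K$ and $K_{\alpha+1}=K_\alpha\setminus O(s,K_\alpha)$, and take intersections at limit ordinals, until the empty set is reached. By compactness there is a last nonempty set $K_{\alpha_0}$. Let
$$S_\alpha=S(s,K_\alpha)\quad(\alpha\le\alpha_0),\qquad d_\alpha=p_{K_\alpha}-p_{K_{\alpha+1}}\quad(\alpha<\alpha_0).$$
The gaps $d_\alpha$ are nonnegative and have modulus $2$. Since $p_{K_\alpha}(x)$ is nonincreasing in $\alpha$ and lies in $[-\|x\|,\|x\|]$,
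$$\sum_{\alpha<\alpha_0}d_\alpha(x)\le2\|x\|. \tag{2.5}$$
Moreover, for every $x\in X$ there is an $\alpha\le\alpha_0$ such that
$$p_{S_\alpha}(x)=p_K(x),\quad\text{and either }\alpha=\alpha_0\text{ or }d_\alpha(x)>0. \tag{2.6}$$
Indeed, the set $\{x^*\in K:\langle x^*,x\rangle=p_K(x)\}$ is weak* compact, so there is a last $\alpha$ for which it meets $K_\alpha$. This $\alpha$ satisfies (2.6).

*Step 2: definition of $T$.* Let $I$ consist of the pairs $i=(\alpha,m)$ with $\alpha\le\alpha_0$ and $m=1,2,\dots$. Put $\rho_i=2^{-m-2}\rho$ and
$$\sigma_i^+=(s[K_\alpha],S_\alpha,\eta/2,\rho_i),\qquad\sigma_i^-=(s,K_{\alpha+1},\eta/2,\rho_i),$$
the second quadruple being defined only for $\alpha<\alpha_0$. Given a family in $\mathcal F$, write $u_i=F_{\sigma_i^+}$ and $v_i=F_{\sigma_i^-}$.

Fix $\theta\in C^1(\mathbb R)$ with $0\le\theta'\le1$, $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[2,\infty)$. Set
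$$G_i=u_i-\rho_i+4\rho_i\,\theta\Big(\frac{\eta\,(u_i-\rho_i-v_i)}{4\rho_i}\Big)\quad(\alpha<\alpha_0),\qquad G_i=u_i+3\rho_i\quad(\alpha=\alpha_0).$$
Since $u_i-\rho_i\le p_{K_\alpha}$, $v_i\ge p_{K_{\alpha+1}}$ and $\theta(t)\le\min\{1,t^+\}$, we have
$$G_i\le p_K+2^{-m}\rho,\qquad\text{and}\qquad G_i\le p_K+\eta d_\alpha\ \text{ if }\alpha<\alpha_0. \tag{2.7}$$

We check the hypotheses of Lemma 2.3 with $U=X$ and $p=p_K$. Given $x$, take $\alpha$ from (2.6). If $\alpha<\alpha_0$, the argument of $\theta$ at $x$ is at least $\eta(d_\alpha(x)-2\rho_i)/(4\rho_i)$, which exceeds $2$ for large $m$. So in either case, for large $m$,
$$G_i(x)=u_i(x)+3\rho_i\ge p_K(x)+3\rho_i.$$
This gives (M1).

Next, let $c>0$ and suppose that $G_i(y)>p_K(y)+c$ for some $y$ with $\|y-x\|\le c/(4\eta)$. By (2.7), $2^{-m}\rho>c$, and either $\alpha=\alpha_0$ or $d_\alpha(x)>c/(2\eta)$. By (2.5), only finitely many $i$ satisfy these conditions. This gives (M2).

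We define the $\sigma$-component of the image family under $T$ to be the function $M$ of Lemma 2.3.

*Step 3: $T$ is a contraction of $\mathcal F$.* By (2.2) and (2.7), $p_K\le M\le p_K+\rho$. Near any point, $M$ is a $C^1$ function $\Psi$ of finitely many $u_i,v_i$, $i\in J$. At every point the partial derivatives of $\Psi$ have the form
$$\frac{\partial\Psi}{\partial u_i}=w_i(1+a_i),\qquad\frac{\partial\Psi}{\partial v_i}=-w_ia_i,\qquad w_i\ge0,\quad\sum_{i\in J}w_i=1,\quad0\le a_i\le\eta. \tag{2.8}$$
When $\alpha=\alpha_0$, we take $a_i=0$ and omit the terms with $v_i$.

Each $u_i$ has slopes in $K+4\eta B^*$, and $u_i-v_i$ has modulus $4$. For $y,z$ near the point, the mean value theorem for $\Psi$ therefore gives
$$\begin{aligned}M(y)-M(z)&=\sum_{i\in J}w_i\big[u_i(y)-u_i(z)+a_i\big((u_i-v_i)(y)-(u_i-v_i)(z)\big)\big]\\&\le p_K(y-z)+8\eta\|y-z\|.\end{aligned}$$
Thus $M$ satisfies (2.4).

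If two families are at distance $D$, their functions $u_i$ differ by at most $\rho D/8$, and so do their functions $v_i$. Their functions $G_i$ then differ by at most $(1+2\eta)\rho D/8\le\rho D/4$. By Lemma 2.3, $T$ is a contraction with constant $1/4$. Let $(F_\sigma)$ be its fixed point.

*Step 4: smoothness.* Fix $x\in X$ and $V\in\beta$. Put $\omega(\sigma)=\omega_V(F_\sigma,x)$ and $\Lambda=\sup_\sigma\omega(\sigma)$, so that $\Lambda\le4R_V$. By Lemma 2.2(c) and (2.8),
$$\omega(\sigma)\le\max_{i\in J}\omega(\sigma_i^+)+2\eta\Lambda .$$
Start from any $\sigma_0=\sigma$ and pass repeatedly to a quadruple attaining this maximum. We obtain quadruples $\sigma_n=(s_n,A_n,2^{-n}\eta,\rho^{(n)})$ with
$$\omega(\sigma)\le\omega(\sigma_n)+4\eta\Lambda\le\omega(\sigma_n)+\Lambda/2 .$$

By construction there are sets $E_n\in\mathcal K$ with $E_n\subset A_n$, $s_{n+1}=s_n[E_n]$ and $A_{n+1}=S(s_n,E_n)$. Lemma 2.4 applies to the pairs $(s_n,E_n)$. Since $A_{n+1}\subset E_n$, it gives $\operatorname{diam}_VA_n\to0$. By Lemma 2.2(b) and (2.4),
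$$\omega(\sigma_n)\le\operatorname{diam}_VA_n+2^{1-n}R_V\to0 .$$
Hence $\omega(\sigma)\le\Lambda/2$ for every $\sigma$, and so $\Lambda=0$. By Lemma 2.2(a), every $F_\sigma$ is $\beta$-smooth. $\square$

Taking $K=B^*$ and composing with a real function, we see that $b$ in (2.1) can be chosen $\beta$-smooth. From now on we choose it so, and denote by $L\ge1$ a Lipschitz modulus of $b$.

To control the rank at a prescribed point, we combine approximations at a sequence of scales.

**2.6. Proposition.** *Assume $(\mathrm B_\beta)$. Let $C_1\supset C_2\supset\cdots$ be weak\* compact convex sets containing $x^*$, with $\operatorname{diam}_VC_n\to0$ for every $V\in\beta$. Let $q:X\to[-\infty,\infty)$ satisfy $q\le p_{C_1}$ on $X$ and, for each $n$, $q\le p_{C_n}$ on some neighborhood of $0$. Then for every $\varepsilon>0$ there is a $\beta$-smooth function $Q\ge q$ on $X$, with slopes in $C_1+\varepsilon B^*$, such that $Q(0)=0$ and $\nabla Q(0)=x^*$.*

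**Proof.** Subtracting $x^*$, we may assume that $x^*=0$. Then $p_{C_n}\ge0$ and $p_{C_n}\to0$ pointwise. Put $r_1=\infty$ and choose $1\ge r_2>r_3>\cdots\to0$ such that $q(h)\le p_{C_n}(h)$ for $\|h\|\le r_n$. Let $\varepsilon_n=\varepsilon/(2n)$ and $\rho_n=\varepsilon_nr_{n+1}/4$.

Apply Theorem 2.5 to $C_n+\varepsilon_nB^*$ with tolerance $\rho_n$, and subtract $2\rho_n$. This gives $\beta$-smooth functions $G_n$, with slopes in $D_n:=C_n+2\varepsilon_nB^*$, such that
$$p_{C_n}+\varepsilon_n\|\cdot\|-2\rho_n\le G_n\le p_{C_n}+\varepsilon_n\|\cdot\|-\rho_n .$$
If $r_{n+1}<\|h\|\le r_n$, then
$$G_n(h)-\rho_n>p_{C_n}(h)\ge\max\{q(h),0\}.$$
Also, the $G_n$ are equi-Lipschitz and tend to $0$ pointwise. So (M1) and (M2) hold on $U=X\setminus\{0\}$ with $p=0$. Put $Q=M$ on $U$ and $Q(0)=0$. By (2.2), $Q\ge q$ and $0\le Q\le p_{C_1}+\varepsilon\|\cdot\|$. In particular, $Q$ is continuous at $0$.

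On $U$ the function $Q$ is $\beta$-smooth, and $\nabla Q(h)$ is a convex combination of those $\nabla G_n(h)$ for which $G_n(h)>Q(h)>0$. The sets $D_n$ are convex and decreasing, so $\nabla Q(U)\subset D_1$. Since $G_n(0)<0$ for every $n$, for each $N$ we also have $\nabla Q(h)\in D_N$ for all sufficiently small $h\ne0$. Therefore $|\nabla Q(h)|_V\to0$ as $h\to0$, for every $V\in\beta$.

The mean value theorem on segments issuing from $0$ now shows that $Q$ is $\beta$-differentiable at $0$ with derivative $0$. Thus $Q$ is $\beta$-smooth on $X$, and $\nabla Q(X)\subset D_1=C_1+\varepsilon B^*$. $\square$

The next theorem extends [3, Proposition 3.5] from the Fréchet bornology to all bornologies.

**2.7. Theorem.** *Assume $(\mathrm B_\beta)$, and let $\varphi$ be Lipschitz with modulus $l$ near $\bar x$. Then*
$$\partial^\lambda_\beta\varphi(\bar x)=\partial_\beta\varphi(\bar x)\qquad\text{for every }\lambda>l.$$
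*If $\varphi$ has modulus $l$ on all of $X$, these sets also equal $\tilde\partial^\lambda_\beta\varphi(\bar x)$.*

**Proof.** A real Lipschitz function extends from a ball to $X$ with the same modulus. So it suffices to prove $\partial_\beta\varphi(\bar x)\subset\tilde\partial^\lambda_\beta\varphi(\bar x)$ when $\varphi$ has modulus $l$ on $X$. We may assume that $\bar x=0$ and $\varphi(0)=0$.

Let $x^*=\nabla g(0)$, where $g$ is Lipschitz and $\beta$-smooth on a neighborhood of a ball $rB$, $g\le\varphi$ there, and $g(0)=0$. Then $\|x^*\|\le l$. Put $r_n=r/n$, and let $W_n$ be the weak* closed convex hull of $\nabla g(r_nB)$. These sets are weak* compact and contain $x^*$. Continuity of $\nabla g$ gives $\operatorname{diam}_VW_n\to0$ for every $V\in\beta$. Hence the sets
$$C_1=lB^*,\qquad C_n=lB^*\cap(W_n+n^{-1}B^*)\quad(n\ge2)$$
are as required in Proposition 2.6.

For $h\in X$ and $z\in r_nB$, the mean value theorem gives
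$$\varphi(h)\ge g(z)-l\|h-z\|\ge\min_{(y^*,z^*)\in W_n\times lB^*}\big(\langle y^*,z\rangle+\langle z^*,h-z\rangle\big).$$
The last expression in parentheses is affine in $z$ on a convex set. It is affine and weak* continuous in $(y^*,z^*)$ on a weak* compact convex set. The minimax theorem [11] therefore allows us to interchange the supremum over $z\in r_nB$ with the minimum. We obtain $y^*\in W_n$ and $z^*\in lB^*$ such that
$$\varphi(h)\ge\langle z^*,h\rangle+r_n\|y^*-z^*\|.$$
In particular, $r_n\|y^*-z^*\|\le2l\|h\|$. If $2l\|h\|\le r_n/n$, it follows that $z^*\in C_n$, and so $\varphi(h)\ge-p_{C_n}(-h)$.

Thus Proposition 2.6 applies to $q(h)=-\varphi(-h)$ with $\varepsilon=\lambda-l$. The function $h\mapsto-Q(-h)$ is a $\beta$-smooth minorant of $\varphi$ on $X$ with modulus $\lambda$. It vanishes at $0$ and has derivative $x^*$ there. $\square$

**2.8. Corollary.** *Assume $(\mathrm B_\beta)$. If $\bar x\in\Omega$ and $0<\mu<\lambda$, then*
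$$N^\mu_\beta(\bar x;\Omega)\subset\mu\,\partial_\beta\operatorname{dist}(\bar x;\Omega)\subset\tilde N^\lambda_\beta(\bar x;\Omega).$$

**Proof.** The first inclusion is an observation from [2]. Suppose that $g$ has modulus $\mu$ on $B_{2r}(\bar x)$, vanishes at $\bar x$, and is nonpositive on $\Omega\cap B_{2r}(\bar x)$. Then $g\le\mu\operatorname{dist}(\cdot\,;\Omega)$ on $B_r(\bar x)$. For the second inclusion, apply Theorem 2.7 to $\mu\operatorname{dist}(\cdot\,;\Omega)$, which minorizes $\iota_\Omega$ and agrees with it at $\bar x$. $\square$

We also need the principle of Deville, Godefroy and Zizler [6] with separated variables. We include a short proof by the iteration of [4].

**2.9. Lemma.** *Assume $(\mathrm B_\beta)$. Let $k\in\{1,2\}$ and $\tau>0$, and let $H:X^k\to(-\infty,\infty]$ be proper, l.s.c. and bounded below. Then there are $\beta$-smooth functions $h_j:X\to[0,\tau]$ of modulus $\tau$ such that $H(z)+\sum_{j\le k}h_j(z^j)$ attains a strong minimum.*

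**Proof.** Give $X^k$ the maximum norm. Put $a_n=\tau8^{-n}/L$ and $H_1=H$. Inductively let $m_n=\inf H_n$, choose $z_n$ with $H_n(z_n)<m_n+a_n/2$, and set
$$H_{n+1}(z)=H_n(z)+a_n\sum_{j\le k}b\big(2^n(z^j-z_n^j)\big).$$
The functions $h_j=\sum_na_nb(2^n(\cdot-z_n^j))$ are $\beta$-smooth and satisfy the stated bounds.

Let $H_\infty=\lim H_n$. Then $H_\infty(z_n)<m_n+a_n/2+2a_n/7$, whereas $H_\infty\ge m_n+a_n$ outside $B_{2^{-n}}(z_n)$. So the nested nonempty closed sets $\{H_\infty\le\inf H_\infty+a_n/7\}$ lie in the balls $B_{2^{-n}}(z_n)$. Their common point is a strong minimizer. $\square$

**2.10. Proposition.** *Assume $(\mathrm B_\beta)$. Let $W\subset X^*$ be nonempty, convex and weak\* compact, and let $f_1,f_2:X\to(-\infty,\infty]$ be l.s.c. Suppose that*
$$H(x,y)=f_1(x)+f_2(y)+p_W(y-x)$$
*attains a finite minimum at $(\bar x_1,\bar x_2)$. Then for every $\tau>0$ there are points $x_i\in B_\tau(\bar x_i)$ and $\beta$-smooth functions $g_i:X\to\mathbb R$, $i=1,2$, such that:*

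(a) *$H(x_1,x_2)\le\min H+\tau$;*

(b) *$g_1$ has slopes in $W+\tau B^*$, and $g_2$ has slopes in $-W+\tau B^*$;*

(c) *$f_i-g_i$ attains its minimum over $X$ at $x_i$;*

(d) *$\|\nabla g_1(x_1)+\nabla g_2(x_2)\|\le\tau$.*

**Proof.** Put $\kappa=\tau^2/(4L)$ and $e_i=\kappa\,b((\cdot-\bar x_i)/\tau)$, so that $e_i$ has modulus $\tau/4$. Let $\tau'=\min\{\kappa,\tau\}/8$, and take $F$ from Theorem 2.5 for $W$ and $\tau'$. Lemma 2.9, with tolerance $\tau'$, gives $h_1,h_2$ and a minimizer $(x_1,x_2)$ of
$$f_1(x)+f_2(y)+F(y-x)+(e_1+h_1)(x)+(e_2+h_2)(y).$$
Comparison with $(\bar x_1,\bar x_2)$ yields
$$H(x_1,x_2)+e_1(x_1)+e_2(x_2)\le\min H+3\tau'.$$
This proves (a). It also gives $e_i(x_i)<\kappa$, so $\|x_i-\bar x_i\|<\tau$. Define
$$g_1(x)=-F(x_2-x)-(e_1+h_1)(x),\qquad g_2(y)=-F(y-x_1)-(e_2+h_2)(y).$$
Then (b) holds, and (c) follows by fixing one variable at a time. In (d) the derivatives of $F$ cancel, and the remainder has norm at most $2(\tau/4+\tau')<\tau$. $\square$

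## 3. MAIN RESULTS

Following [18], a common point $\bar x$ of closed sets $\Omega_1,\Omega_2$ is *locally extremal* if it has a neighborhood $U$ such that
$$(\Omega_1+a)\cap\Omega_2\cap U=\emptyset$$
for vectors $a$ of arbitrarily small norm. The neighborhood does not depend on $a$.

**3.1. Theorem.** *For every Banach space $X\neq\{0\}$ and every bornology $\beta$ on $X$, each of the following statements about $X$ is equivalent to $(\mathrm B_\beta)$.*

(i) (Global smooth variational principle) *Let $f:X\to(-\infty,\infty]$ be l.s.c. and bounded below, let $\varepsilon,\gamma>0$, and let $f(\bar x)<\inf f+\varepsilon$. Then there are a point $x_0$ and a $\beta$-smooth function $g:X\to\mathbb R$, Lipschitz on $X$ with modulus $\varepsilon/\gamma$, such that*
$$\|x_0-\bar x\|<\gamma,\qquad f(x_0)<\inf f+\varepsilon,$$
*and $f+g$ attains a strong minimum over $X$ at $x_0$.*

(ii) (Global extremal principle) *Let $\bar x$ be a locally extremal point of closed sets $\Omega_1,\Omega_2\subset X$. Let $\varepsilon,\nu,\xi>0$ and $\lambda=(\nu+\xi)/2$. Then there are $x_i\in\Omega_i\cap B_\varepsilon(\bar x)$ and $x_i^*\in\tilde N^\lambda_\beta(x_i;\Omega_i)+\varepsilon B^*$, $i=1,2$, with*
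$$\|x_1^*\|+\|x_2^*\|=\nu,\qquad x_1^*+x_2^*=0.$$

(iii) (Global fuzzy sum rule) *Let $\varphi_1$ be Lipschitz on $X$ with modulus $l$, let $\varphi_2:X\to(-\infty,\infty]$ be l.s.c., and let $\varphi_1+\varphi_2$ attain a finite minimum over $X$ at $\bar x$. Then for all $\varepsilon,\delta>0$ and $\lambda>l$ there are $x_i\in B_\delta(\bar x)$ with $|\varphi_i(x_i)-\varphi_i(\bar x)|\le\delta$, $i=1,2$, such that*
$$0\in\tilde\partial^\lambda_\beta\varphi_1(x_1)+\tilde\partial^\lambda_\beta\varphi_2(x_2)+\varepsilon B^*.$$

*Under $(\mathrm B_\beta)$, statement* (iii) *also holds when the Lipschitz condition and the minimum are only local, with $\partial^\lambda_\beta$ in place of $\tilde\partial^\lambda_\beta$. Thus $(\mathrm B_\beta)$ implies all three principles of* [3, Theorem 3.1]*, with the same ranks, for every equivalent norm on $X$.*

**Proof.** *$(\mathrm B_\beta)\Rightarrow$* (i). Choose $0<\mu<\varepsilon/\gamma$ with $f(\bar x)<\inf f+\mu\gamma$. Then choose $\tau>0$ such that
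$$\mu(1+\tau)+\tau\le\varepsilon/\gamma,\qquad f(\bar x)+(\mu+1)\tau<\inf f+\mu\gamma.$$
Take $F$ from Theorem 2.5 for $B^*$ and $\tau$, and apply Lemma 2.9 to $f+\mu F(\cdot-\bar x)$. The function $g=\mu F(\cdot-\bar x)+h_1$ is $\beta$-smooth with modulus $\varepsilon/\gamma$, and $f+g$ has a strong minimizer $x_0$. We have
$$f(x_0)+\mu\|x_0-\bar x\|\le(f+g)(x_0)\le(f+g)(\bar x)<\inf f+\mu\gamma,$$
which gives both estimates in (i).

*$(\mathrm B_\beta)\Rightarrow$* (ii). Multiplying a supporting function by a positive constant multiplies its derivative and its rank by that constant. Since $\varepsilon$ and $\xi$ are arbitrary, we may therefore take $\nu=2$, so that $\lambda=1+\xi/2$. Choose $r\in(0,\varepsilon)$ with $B_r(\bar x)\subset U$, where $U$ comes from the definition of extremality. Fix
$$0<\tau<\min\{r/7,\ \xi/6,\ 1/3\}.$$
Let $e=\kappa\,b(2(\cdot-\bar x)/r)$, with $\kappa>0$ so small that $e$ has modulus $\tau$. Put $\tau'=\min\{\kappa,\tau\}/4$, and choose $a$ with $\|a\|<\tau'$ and $(\Omega_1+a)\cap\Omega_2\cap U=\emptyset$.

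Lemma 2.9, with tolerance $\tau'$, gives $h_1,h_2$ and a minimizer $(\bar x_1,\bar x_2)$ of
$$\|y-x\|+h_1(x)+(h_2+e)(y)\qquad\text{over }(x,y)\in(\Omega_1+a)\times\Omega_2 .$$
Put $u=\bar x_2-\bar x_1$. Comparison with $(\bar x+a,\bar x)$ gives $\|u\|+e(\bar x_2)<3\tau'$. Hence $\|u\|<\tau$ and $\|\bar x_2-\bar x\|<r/2$. By the choice of $a$, we have $u\ne0$.

To keep the normals away from zero, we replace the norm by the support function of the slice
$$W=\{x^*\in B^*:\ \langle x^*,u\rangle\ge(1-\tau)\|u\|\}.$$
Let $\rho=\tau\|u\|/4$. If $\|v-u\|\le2\rho$, a norming functional $x^*$ of $v$ satisfies $\langle x^*,u\rangle\ge\|u\|-4\rho$. It therefore belongs to $W$, and $p_W(v)=\|v\|$. Consequently, Proposition 2.10 applies at $(\bar x_1,\bar x_2)$ to $W$ and
$$f_1=h_1+\iota_{(\Omega_1+a)\cap B_\rho(\bar x_1)},\qquad f_2=h_2+e+\iota_{\Omega_2\cap B_\rho(\bar x_2)}.$$
Use it with tolerance $\rho/2<\tau$ to obtain points $y_i\in B_{\rho/2}(\bar x_i)$ and functions $g_i$. Put
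$$x_1=y_1-a,\quad x_2=y_2,\quad y_1^*=\nabla(g_1-h_1)(y_1),\quad y_2^*=\nabla(g_2-h_2-e)(y_2).$$

Then $x_i\in\Omega_i$ and $\|x_i-\bar x\|<r/2+3\tau<\varepsilon$. Since $y_i$ is interior to $B_\rho(\bar x_i)$, parts (b) and (c) of the proposition give $y_i^*\in N^{1+3\tau}_\beta(x_i;\Omega_i)$. As $1+3\tau<\lambda$, Corollary 2.8 yields $y_i^*\in\tilde N^\lambda_\beta(x_i;\Omega_i)$.

By part (d), $\|y_1^*+y_2^*\|\le4\tau$. Also $y_1^*\in W+2\tau B^*$, so $\big|\|y_1^*\|-1\big|\le3\tau<1$. The unit vectors $x_1^*=y_1^*/\|y_1^*\|$ and $x_2^*=-x_1^*$ therefore satisfy $\|x_i^*-y_i^*\|\le7\tau<\varepsilon$. This proves (ii).

*$(\mathrm B_\beta)\Rightarrow$* (iii). The function
$$H(x,y)=\varphi_1(x)+\varphi_2(y)+l\|y-x\|$$
is at least $(\varphi_1+\varphi_2)(y)$, so it attains its minimum at $(\bar x,\bar x)$. Apply Proposition 2.10 with $W=lB^*$ and
$$\tau=\min\{\varepsilon,\ \lambda-l,\ \delta/(1+3l)\}.$$
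Parts (b)–(d) give the required inclusion. Clearly $|\varphi_1(x_1)-\varphi_1(\bar x)|\le l\tau$. Since $0\le H(x_1,x_2)-H(\bar x,\bar x)\le\tau$ and $\|x_1-x_2\|\le2\tau$, we also have $|\varphi_2(x_2)-\varphi_2(\bar x)|\le(1+3l)\tau\le\delta$.

For the local version, take a ball $B_r(\bar x)$ on which the Lipschitz condition and the minimality hold. Extend $\varphi_1$ from this ball to $X$ with modulus $l$, and redefine $\varphi_2$ as $\infty$ outside the ball. Now apply (iii) with $\delta<r$.

*The converse implications.* It suffices to find a Lipschitz $\beta$-smooth function $G$ on $X$ and a number $c$ such that $\{G>c\}$ is nonempty and bounded. Composing $G-c$ with a Lipschitz $C^1$ function that vanishes exactly on $(-\infty,0]$ then gives a bump.

If (i) holds, use it with $f=-\min\{\|\cdot\|,1\}$, $\bar x=0$, $\varepsilon=2$ and $\gamma=1$. Then $\|x_0\|<1$, and $g(x)\ge g(x_0)+1-\|x_0\|$ whenever $\|x\|\ge1$. So $G=-g$ will do.

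If (ii) holds, take a unit vector $\bar x$ and the sets $\Omega_1=\{x:\|x\|\ge1\}$ and $\Omega_2=\{\bar x\}$. Use (ii) with $\nu=2$ and $\varepsilon=1/2$. We get a nonzero global normal to $\Omega_1$, that is, a function $G\le0$ on $\Omega_1$ with $G(x_1)=0$ and $\nabla G(x_1)\ne0$. Then $\{G>0\}$ is nonempty and bounded.

If (iii) holds, use it with $\varphi_1=-\|\cdot\|$ and $\varphi_2=\|\cdot\|$. A global supporting function $G$ of $\varphi_1$ satisfies $G\le\text{const}-\|\cdot\|$, so all its superlevel sets are bounded. $\square$

**3.2. Remark.** The thresholds for the ranks cannot be lowered, even on the real line. For (i), take $\bar x=0$ and $f(x)=c\max\{x,-\gamma\}$ with $0<c<\varepsilon/\gamma$. This forces $g'(x_0)=-c$. For (ii), a normal of rank $\lambda$ has norm at most $\lambda$, so no $\lambda<\nu/2$ works for small $\varepsilon$. For (iii), linear functions $\varphi_1=-\varphi_2$ rule out $\lambda<l$. We make no claim about the endpoint cases $\xi=0$ and $\lambda=l$.

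**3.3. Remark.** A $\beta$-differentiable equivalent norm yields $(\mathrm B_\beta)$, so Theorem 3.1 covers all the spaces treated in [3], now with any equivalent norm. It also covers Haydon's space [15], which has a Lipschitz Gâteaux differentiable bump but no equivalent Gâteaux differentiable norm. In contrast to [3, Remark 3.2], statements (i)–(iii) refer to $X$ alone and not to its powers.

**3.4. Remark.** The converse implications in Theorem 3.1 are proved for the global principles only. Also, our supporting functions are not claimed to be convex or concave, so we do not extend the variant in [3, Remark 3.4].

## 4. SOME APPLICATIONS

We first sharpen the nonconvex Bishop–Phelps theorem of [3, Theorem 4.1]. The normals below are global, and their rank is almost equal to their norm.

**4.1. Theorem.** *Assume $(\mathrm B_\beta)$, let $\Omega\subset X$ be closed, and let $\lambda>1$. The points $x\in\Omega$ for which $\tilde N^\lambda_\beta(x;\Omega)$ contains a functional of norm one form a dense subset of the boundary of $\Omega$.*

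**Proof.** A boundary point $\bar x$ is locally extremal for the sets $\Omega$ and $\{\bar x\}$. Apply Theorem 3.1(ii) with $\nu=2$ and $\xi=2\varepsilon$, where $\varepsilon\in(0,1)$ is so small that $(1+\varepsilon)/(1-\varepsilon)\le\lambda$. We obtain $x\in\Omega\cap B_\varepsilon(\bar x)$ and $y^*\in\tilde N^{1+\varepsilon}_\beta(x;\Omega)$ with $\|y^*\|\ge1-\varepsilon$. Then $y^*/\|y^*\|\in\tilde N^\lambda_\beta(x;\Omega)$. All normals at interior points vanish, so $x$ lies on the boundary. $\square$

In spaces with a Lipschitz $C^1$ bump, Fréchet subgradients and viscosity Fréchet subgradients coincide [7, Chapter VIII]. Our second application is a counterpart for every bornology. It describes viscosity subgradients, and the infimum of their ranks, without reference to smooth functions.

**4.2. Theorem.** *Assume $(\mathrm B_\beta)$. Let $\varphi:X\to(-\infty,\infty]$ be finite at $\bar x$, and let $x^*\in X^*$. For $\mu>0$ consider the following condition.*

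$(\mathrm P_\mu)$ *There are weak\* compact convex sets $\mu B^*\supset C_1\supset C_2\supset\cdots$ containing $x^*$ such that $\operatorname{diam}_VC_n\to0$ for every $V\in\beta$ and, for each $n$,*
$$\varphi(\bar x+h)\ge\varphi(\bar x)+\min_{y^*\in C_n}\langle y^*,h\rangle\quad\text{for all sufficiently small }h.$$

*Then, whenever $0<\mu<\lambda$,*
$$x^*\in\partial^\mu_\beta\varphi(\bar x)\ \Longrightarrow\ (\mathrm P_\mu)\ \Longrightarrow\ x^*\in\partial^\lambda_\beta\varphi(\bar x).$$
*In particular, $x^*\in\partial_\beta\varphi(\bar x)$ if and only if $(\mathrm P_\mu)$ holds for some $\mu$.*

**Proof.** Let $g$ be a supporting function of rank $\mu$ with $\nabla g(\bar x)=x^*$. For a small $r>0$, let $C_n$ be the weak* closed convex hull of $\nabla g(B_{r/n}(\bar x))$. Continuity of $\nabla g$ and the mean value theorem give $(\mathrm P_\mu)$.

Conversely, assume $(\mathrm P_\mu)$. Apply Proposition 2.6 with $\varepsilon=\lambda-\mu$ to
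$$q(h)=\min\{p_{C_1}(h),\ \varphi(\bar x)-\varphi(\bar x-h)\}.$$
Near $0$ this minimum equals its second entry. Hence $g(x)=\varphi(\bar x)-Q(\bar x-x)$ minorizes $\varphi$ near $\bar x$ and agrees with it at $\bar x$. This function is $\beta$-smooth, has modulus $\lambda$, and satisfies $\nabla g(\bar x)=x^*$. $\square$
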